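# On the Limits of Constructive Control for r-Approval in k-Axes Single-Peaked Elections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Constructive Control by Adding/Deleting Votes (CCAV/CCDV) for $r$-approval in $k$-axes single-peaked elections, where $r$ is part of the input. Yang (ECAI 2020) proved that CCAV is fixed-parameter tractable with respect to $k+r$ and that CCDV is NP-hard for $k=2$. We find an exact boundary of tractability for every $k$. Suppose that the distinguished candidate either can be made to win by at least $g$ points or cannot be made the unique winner. For CCAV, the two cases can be distinguished in polynomial time if $g\ge k/2$, and distinguishing them is NP-hard for all other fixed positive integers $k$ and $g$. For CCDV, the same holds with the condition $g\ge k$. In particular, CCAV is polynomial-time solvable for two axes and NP-hard for three. We also solve CCAV in $2^{O(kr)}$ time, up to a polynomial factor. Under the Exponential Time Hypothesis, this exponent has the optimal order for every fixed $k\ge3$ and for every fixed $r\ge4$. The hardness of the gap problems rests on a rigidity property of almost additive integer functions.

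**Keywords:** election control, single-peaked, $r$-approval, NP-hard, promise problem, ETH

## 1. Introduction

In Constructive Control by Adding Votes (CCAV) and by Deleting Votes (CCDV), introduced by Bartholdi, Tovey, and Trick [1992], a controller adds or deletes a bounded number of votes to make a candidate $p$ win. For $r$-approval, both problems are NP-hard in general and easy in single-peaked elections. Between these extremes lie the *$k$-axes elections*, whose votes can be split into $k$ single-peaked parts.

Yang [2020] found that adding and deleting behave differently in this domain. CCAV is fixed-parameter tractable (FPT) with respect to $k+r$, whereas CCDV is NP-hard already for $k=2$ and $r=3$. Can $r$ be removed from the parameter? How fast can the FPT algorithm be? And where the problems are hard, does a small number of axes still help?

We answer all three questions. For the last, we consider the largest lead in points that the controller can give to $p$. In polynomial time, this lead can be located among $\lceil k/2\rceil$ consecutive integers for CCAV, and among $k$ consecutive integers for CCDV. Unless P = NP, neither number can be lowered for any $k$.

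### 1.1. Related Work

In general elections, CCAV for $r$-approval is polynomial-time solvable for $r\le3$ and NP-hard for $r\ge4$. For CCDV, hardness starts at $r=3$ [Lin 2011]. In single-peaked elections, both problems are polynomial-time solvable even if $r$ is part of the input [Faliszewski et al. 2011]. In 2-peaked elections, a different relaxation, CCAV with $r$ in the input is NP-hard [Yang and Guo 2017]. Other relaxations are studied by Faliszewski et al. [2014] and Erdélyi et al. [2017]. Bui et al. [2025] study the approximability of the number of control actions. In our setting the budget is never exceeded, and the lead is approximated instead.

The closest work is Yang [2020], whose FPT algorithm solves an integer program. At most $kr$ of its variables are needed, so the algorithm of Reis and Rothvoss [2023] gives a randomized running time of $(\log(2kr))^{O(kr)}$, up to a polynomial factor.

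Our threshold $k/2$ resembles the one for $(2+\varepsilon)$-SAT. Austrin, Guruswami, and Håstad [2017] considered $k$-CNF formulas in which some assignment satisfies at least $g$ literals of every clause. Finding a satisfying assignment is then easy for $g\ge k/2$ and NP-hard for $g<k/2$ (see also [Brakensiek and Guruswami 2021]). Their theorem does not transfer directly to elections. Copies of a variable on different axes must be tied together through candidates' scores, and the gap loosens every such tie. Like them, we reduce from Label Cover, but we need a different way to decode.

We use several other known ideas:

- Combining a linear program with integer equations is due to Brakensiek et al. [2020].
- Prefix sums are a classical tool for interval constraints [Bartholdi et al. 1980].
- The first step of our rigidity lemma is a finite version of the stability theorem of Hyers [1941].
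- Our exponential-time algorithm processes integers digit by digit, as in [Boudet and Comon 1996].

### 1.2. Our Contributions

All results concern $r$-approval in the unique-winner model, with $r$ in the input unless it is explicitly fixed. Our algorithms do not need the axes, and our lower bounds hold even if the axes are given.

- We classify, for all fixed $k,g\ge1$, the problem of distinguishing an achievable lead of at least $g$ from the impossibility of a unique win. The thresholds are $g=k/2$ for CCAV and $g=k$ for CCDV (Theorems 3.1 and 5.3).
- It follows that CCAV is polynomial-time solvable for $k=2$ and NP-hard for every $k\ge3$. So $r$ cannot be removed from Yang's parameter unless P = NP.
- We solve CCAV in $O^*(2^{O(kr)})$ time. Under the Exponential Time Hypothesis (ETH), we prove matching lower bounds for every fixed $k\ge3$, for every fixed $r\ge4$, and for $r=k$ (Theorems 6.1 and 6.2).

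| | $k=1$ | $k=2$ | fixed $k\ge3$ | smallest tractable gap $g$ |
|---|---|---|---|---|
| CCAV | P ♣ | **P** | **NP-hard** | $\boldsymbol{\lceil k/2\rceil}$ |
| CCDV | P ♣ | NP-hard ♠ | NP-hard ♠ | $\boldsymbol{k}$ |

*Table 1. Control for $r$-approval in $k$-axes elections, with $r$ in the input. New results are in bold, and the last column assumes P ≠ NP. ♣: [Faliszewski et al. 2011]. ♠: [Yang 2020].*

## 2. Preliminaries

We write $[i]=\{1,\dots,i\}$. The notation $O^*$ hides factors polynomial in the input size.

**Election.** An election consists of a set of at least two candidates and an explicitly listed multiset of votes, which are linear orders of the candidates. Under *$r$-approval*, each vote approves its first $r$ candidates, and $\mathrm{sc}(c)$ is the number of votes approving $c$. For the distinguished candidate $p$ and $c\ne p$, the *lead over $c$* is $\lambda(c)=\mathrm{sc}(p)-\mathrm{sc}(c)$. The *lead* of $p$ is $\min_{c\ne p}\lambda(c)$.

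**Nearly single-peaked elections.** An *axis* is a linear order of the candidates. A vote is *single-peaked* on it if, for every $j$, its first $j$ candidates are consecutive on the axis. In a *$k$-axes election* there are $k$ axes such that each vote is single-peaked on at least one of them. A *window* is a set of $r$ consecutive candidates on an axis.

**Problem formulation.** A CCDV instance consists of an election, a candidate $p$, and a budget $\ell$ on the number of deleted votes. A CCAV instance has registered and unregistered votes, and at most $\ell$ of the latter may be added. The $k$-axes condition applies to all these votes together. Let $\mathrm{opt}$ be the largest lead that $p$ can obtain within the budget. For a positive integer $g$, we study the following promise problems.

> **$g$-Gap-CCAV / $g$-Gap-CCDV**
>
> **Input:** A CCAV/CCDV instance with $\mathrm{opt}\ge g$ or $\mathrm{opt}\le0$.
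>
> **Question:** Is $\mathrm{opt}\ge g$?

For $g=1$, these are the ordinary problems CCAV and CCDV. The following standard observations are also used in [Yang 2020].

**Observation 1.** The approved sets of the votes that are single-peaked on an axis are exactly the windows of that axis.

We therefore describe a vote by its window.

**Observation 2.** Adding a vote that approves $p$ decreases no $\lambda(c)$, and adding any other vote increases no $\lambda(c)$.

In CCDV we thus delete only votes that disapprove $p$. In CCAV we discard the unregistered votes that disapprove $p$, reduce $\ell$ to the number of remaining ones if necessary, and add exactly $\ell$ votes. The votes that may still be deleted or added are called *eligible*.

**ETH.** By the sparsification lemma, ETH implies that 3-SAT with $n$ clauses cannot be solved in $2^{o(n)}$ time [Impagliazzo et al. 2001].

## 3. Polynomial-Time Algorithms

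The algorithms of this section solve relaxations that do not mention the axes. The axes enter only in the analysis.

**Theorem 3.1.** *Given an instance over a $k$-axes election, with $k$ and $r$ in the input, one can compute in polynomial time an integer $g^*$ such that*

$$\mathrm{opt}\le g^*<\mathrm{opt}+k/2\quad\text{for CCAV},\qquad \mathrm{opt}\le g^*<\mathrm{opt}+k\quad\text{for CCDV}.$$

*Proof.* For each eligible vote $\pi$, let $x_\pi\in[0,1]$ be the extent to which it is added or deleted. The final leads are affine functions of $x$. For an integer $g$, let $P_g$ be the polytope on which all these leads are at least $g$ and the budget constraint holds. The budget constraint is $\sum x_\pi=\ell$ for CCAV and $\sum x_\pi\le\ell$ for CCDV.

For each problem we give a polynomial-time test that $g=\mathrm{opt}$ passes. We return the largest passing $g$ whose absolute value is at most the total number of votes.

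For the analysis, assign each eligible vote to an axis on which it is single-peaked. List the votes of each axis by their windows, from left to right.

**CCDV.** The test is whether $P_g\ne\emptyset$. Suppose that $x\in P_g$. Concatenate the $k$ lists, and let $y_j$ be the sum of $x$ over the first $j$ votes. Delete the $j$th vote if and only if $\lfloor y_j\rfloor-\lfloor y_{j-1}\rfloor=1$.

At most $\ell$ votes are deleted. In any interval of the list, the number of deleted votes is greater than the sum of $x$ over that interval minus one. The eligible votes approving a candidate form at most $k$ intervals. Hence $\mathrm{opt}>g-k$.

**CCAV.** The test is whether $P_g$ is nonempty and its affine hull contains an integer point. Affine hulls can be computed, and linear equations solved over the integers, in polynomial time [Schrijver 1986]. Suppose that the test succeeds, and let $z$ be such an integer point.

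Let $a_i$ be the sum of $x$ over list $i$, and let $y_{i,j}$ be the sum over its first $j$ votes, for $j\ge0$. Consider the linear forms $a_1$ and $2y_{1,j}-a_1$. Choose $x\in P_g$ so that each of these forms is either constant on $P_g$ or non-integral at $x$. This is possible because $P_g$ is bounded, so only finitely many proper affine subspaces of its affine hull must be avoided.

We first round the totals $a_i$ to integers $a_i'$. If $a_1$ is constant on $P_g$, put $a_1'=a_1=a_1(z)$. Otherwise $a_1$ is not an integer, and we choose $a_1'\in\{\lfloor a_1\rfloor,\lceil a_1\rceil\}$ with the parity of $a_1(z)$. Now $\ell-a_1'$ is the floor or ceiling of $\sum_{i\ge2}a_i$. So we can round each remaining $a_i$ up or down to obtain $\sum_i a_i'=\ell$. Put

$$\theta_i=\frac{1+a_i'-a_i}{2}\in(0,1),\qquad y'_{i,j}=\lfloor y_{i,j}+\theta_i\rfloor .$$

Note that $\sum_i\theta_i=k/2$. Add the $j$th vote of list $i$ if and only if $y'_{i,j}-y'_{i,j-1}=1$. List $i$ contributes $\lfloor a_i+\theta_i\rfloor=\lfloor a_i'+1-\theta_i\rfloor=a_i'$ votes, so exactly $\ell$ votes are added.

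All windows in list $i$ contain $p$. Those containing a candidate $c\ne p$ therefore form a prefix or a suffix of the list. The rounding increases the sum over a prefix by $y'_{i,j}-y_{i,j}\le\theta_i$. It increases the sum over a suffix by

$$(a_i'-a_i)-(y'_{i,j}-y_{i,j})<(2\theta_i-1)-(\theta_i-1)=\theta_i .$$

For $i=1$, the bound for prefixes is strict too. Equality would make $2y_{1,j}-a_1+a_1'$ an odd integer. By the choice of $x$, the form $2y_{1,j}-a_1$ would then be constant on $P_g$. Evaluating it at $z$ shows that $2y_{1,j}-a_1+a_1'$ is even, a contradiction.

Thus the rounding raises the score of $c$ by less than $k/2$, and $\mathrm{opt}>g-k/2$. ∎

**Corollary 3.2.** *CCAV for $r$-approval in 2-axes elections is polynomial-time solvable, even if $r$ is part of the input.*

## 4. Encoding Linear Systems in Elections

Our lower bounds share one construction. We first show that registered votes on a single axis can produce arbitrary initial leads.

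**Lemma 4.1.** *Let a set of candidates containing $p$, an axis, an integer $g\ge1$, and integers $\lambda_0(c)$ for $c\ne p$ be given. Put $r-1$ new candidates at each end of the axis. Then there are votes, single-peaked on this axis, for which the lead over every old $c\ne p$ is $\lambda_0(c)$ and the lead over every new candidate is at least $g$. They can be constructed in time polynomial in the number of candidates, $r$, $g$, and $\max|\lambda_0(c)|$.*

*Proof.* We *boost* an old candidate $c$ as follows. Take the window starting at $c$ and the successive disjoint windows to its right, until all old candidates on that side are covered. Do the same to the left, beginning with the window ending at $c$. Create one vote per window. This gives two points to $c$, one to every other old candidate, and at most one to every new candidate.

Let $N=\max\{g,\max_c\lambda_0(c)\}$. Boosting $p$ exactly $N$ times and every other old $c$ exactly $N-\lambda_0(c)$ times gives the required leads. ∎

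When there are further axes, we also put the new candidates at their ends.

**Cell systems.** A *cell system* has $k\ge2$ *blocks*. Each block has $M$ *groups*, and each group has $h\ge2$ *cells*. A group $G$ has an integer *target* $\sigma(G)$. A *constraint* is a nonempty set $K$ of cells, at most one from each block, with an integer *demand* $\beta(K)$.

The system comes with positive integers $W$ and $D$. Every cell lies in at most $W$ constraints, and all targets and demands have absolute value at most $D$. The system is *regular* if every constraint meets every block and has demand $0$.

For an integer function $F$ on the cells, write $F(S)$ for its sum over a set $S$.

- $F$ is an *exact solution* if $|F|\le D$ on all cells, $F(G)=\sigma(G)$ for all groups, and $F(K)\ge\beta(K)$ for all constraints.
- $F$ is an *$E$-relaxed solution* if there are integers $e_1,\dots,e_k$ with sum $0$ such that $F(G)\le\sigma(G)+e_i$ for all groups $G$ of block $i$, and $F(K)\ge\beta(K)-E$ for all constraints.

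Blocks will become axes and constraints will become candidates. The numbers $e_i$ record how the controller shifts the budget between axes.

**Lemma 4.2.** *Given a cell system and $g\ge1$, one can construct*

1. *a CCAV instance for any prescribed $r>MW$, if $h=2$;*
2. *a CCDV instance with $r=MW$, if the system is regular.*

*The instance comes with $k$ axes and is built in time polynomial in $k,h,M,W,D,g,r$. If the system has an exact solution, then $\mathrm{opt}\ge g$. If $\mathrm{opt}\ge1$, then the system has a $(g-1)$-relaxed solution.*

*Proof.* We first fix notation for one block. Give the $j$th cell of the $m$th group the number $(j-1)M+m$. For $1\le s\le(h+1)M-1$, *run $s$* is the set $\{s-M+1,\dots,s\}$. It is *inner* if $M\le s\le hM$. A run contains at most one cell of each group, and an inner run contains exactly one.

For a vector $x$ indexed by the runs, put $|x|=\sum_sx_s$. Let $x[n]=x_n+\dots+x_{n+M-1}$ be its sum over the runs containing cell $n$.

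**Claim.** *For every integer function $f$ on the cells of the block, there is an integer vector $u$ with $u[n]=f(n)$ for all cells $n$ and with entries of absolute value at most $2h\max|f|$. If $f$ sums to zero on every group, then $u$ is supported on the inner runs.*

For $0\le j\le h$ and $m\in[M]$, let $S(jM+m-1)$ be the sum of $f$ over the first $j$ cells of group $m$. Put $u_s=S(s)-S(s-1)$. Then $u[n]=S(n+M-1)-S(n-1)=f(n)$, and the bound on the entries is immediate. Also $S(s)=0$ for $s<M$, and in the zero-sum case $S(s)=0$ for $s\ge hM$. This proves the claim.

Let $A=4hD$, and let $x^0$ equal $A$ on inner runs and $0$ elsewhere. Put $L=|x^0|$ and $b(n)=x^0[n]$, so that $b$ sums to $L$ on each group. Let $\tau(n)=\sigma(G)$ if $n$ is the first cell of a group $G$, and $\tau(n)=0$ otherwise.

Given an exact solution $F$ and a sign, apply the claim to $\pm(F-\tau)$ and add $x^0$. This gives an integer vector $x$, supported on the inner runs, with

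$$0\le x_s\le2A,\qquad |x|=L,\qquad x[n]=b(n)\pm\bigl(F(n)-\tau(n)\bigr).\tag{1}$$

**Candidates.** We create $p$ and one candidate $c_K$ for each constraint $K$. All other candidates are *dummies*, created afresh wherever they are needed. The *segment* of a cell $n$ consists of all $c_K$ with $n\in K$, padded with dummies to size $W$. Below we describe an initial part of each axis, and the missing candidates follow in any order. In both problems the budget is $\ell=kL$.

**CCAV.** Axis $i$ begins with the segments of cells $1,\dots,M$ of block $i$. Then come $p$ and $r-1-MW$ dummies, followed by the segments of cells $M+1,\dots,2M$. The segments of an inner run, together with $p$ and these dummies, form a window.

**Unregistered Votes.** We create $2A$ votes for each inner run of each block. These $2\ell$ votes all approve $p$.

**Registered Votes.** Using Lemma 4.1 on the first axis, we make the lead over every dummy at least $g$, and the lead over $c_K$ equal to

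$$g-\beta(K)-\ell+\sum_{n\in K}\bigl(\tau(n)+b(n)\bigr).$$

Suppose that exactly $\ell$ votes are added, with multiplicities $x^i$ in block $i$. For a cell $n$ of block $i$, put $F(n)=\tau(n)+b(n)-x^i[n]$. The final lead over $c_K$ is then

$$\lambda(c_K)=g+F(K)-\beta(K).\tag{2}$$

$(\Rightarrow)$ Given an exact solution, add votes according to (1) with the minus sign. By (2), the lead over every $c_K$ is at least $g$. The leads over dummies do not decrease.

$(\Leftarrow)$ If $\mathrm{opt}\ge1$, then $p$ wins uniquely after the addition of exactly $\ell$ suitable votes. The numbers $e_i=L-|x^i|$ sum to zero, and $F(G)=\sigma(G)+e_i$ in block $i$. By (2), $F$ is a $(g-1)$-relaxed solution.

**CCDV.** For each block, also create a segment of $W$ dummies for every number that occurs in a run but is not a cell. Axis $i$ begins with all segments of block $i$ in numerical order, so every run gives a window. The first axis continues with $r-1$ dummies, then $p$, then $r-1$ more dummies.

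**Votes.** Apply the claim to $b-\tau$ in block $i$ to obtain $u^i$. Let $U=g+2A+\max_{i,s}|u^i_s|$. We create $U+u^i_s$ votes for run $s$ of block $i$. This number lies between $2A$ and $2U$. On the first axis we also create $kMU$ votes for the window ending at $p$, and $g$ votes for the window starting at $p$.

The score of $p$ is $kMU+g$. A dummy in a segment has score at most $2MU\le kMU$, and the other dummies also have score at most $kMU$. So the lead over every dummy is at least $g$. By regularity,

$$\mathrm{sc}(c_K)=kMU+\sum_{n\in K}\bigl(b(n)-\tau(n)\bigr).$$

Suppose that eligible votes are deleted with multiplicities $x^i$ in block $i$, and put $F(n)=\tau(n)-b(n)+x^i[n]$. Since $\beta(K)=0$, equation (2) holds again.

$(\Rightarrow)$ Given an exact solution, delete votes according to (1) with the plus sign. All leads are then at least $g$.

$(\Leftarrow)$ Suppose that deleting at most $\ell$ eligible votes makes $p$ the unique winner. Put $e_i=|x^i|-L$. A run contains at most one cell of a group, so $F(G)\le\sigma(G)+e_i$ in block $i$. We have $\sum e_i\le0$, and we may increase $e_1$ to make the sum zero. By (2), $F$ is a $(g-1)$-relaxed solution. ∎

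## 5. NP-Hardness Below the Thresholds

A relaxed solution may violate every constraint by $g-1$. The next lemma recovers exact information from it. It says that almost additive functions with suitably small errors have an almost rational slope, whose denominator is bounded independently of the desired accuracy.

**Lemma 5.1.** *Let $k\ge3$, $h\ge2$, and $E\ge0$ be integers with $E+1<k(h-1)/h$, and put $Q=(2hE+2)!$. For every $\delta>0$, the following holds for all sufficiently large integers $D$. Let $f_1,\dots,f_k:\{-D,\dots,D\}\to\mathbb R$ each take values in a single coset of $\mathbb Z$, and suppose that*

- *(a) $\sum_{j=1}^h f_i(s_j)\le0$ for every $i$, whenever $s_1+\dots+s_h=0$;*
- *(b) $\sum_{i=1}^k f_i(s_i)\ge-E$ whenever $s_1+\dots+s_k=0$.*

*Then there is $w\in\frac1Q\mathbb Z$ with $|f_i(s)-ws|\le\delta D$ for all $i$ and $s$.*

The proof is in the Appendix. The strict inequality in the hypothesis matters. For $h=2$ and $E+1=k/2$, rounding $vs$ to the nearest integer satisfies (a) and (b) for every irrational $v$.

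To use the lemma, we need a problem that stays hard when bounded denominators are allowed. An instance of Label Cover is a bipartite graph with a map $\rho_{uv}$ for each edge $uv$, from the labels of the left vertex $u$ to those of the right vertex $v$. A labeling satisfies $uv$ if $\rho_{uv}$ maps the label of $u$ to that of $v$. For every $\varepsilon>0$, there are finite label sets for which it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies less than an $\varepsilon$ fraction of the edges [Arora et al. 1998; Raz 1998].

**Lemma 5.2.** *Fix a positive integer $Q$. For systems of equations of the forms $z=1$ and $z+z'=z''$, it is NP-hard to distinguish those with a solution in $\{0,1\}$ from those with no solution in nonnegative integer multiples of $1/Q$.*

*Proof.* We reduce from Label Cover with $\varepsilon=1/Q$. Create a variable $z_{u,a}$ for every vertex $u$ and each of its labels $a$. Require $\sum_a z_{u,a}=1$ for every vertex, and

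$$\sum_{a:\,\rho_{uv}(a)=b}z_{u,a}=z_{v,b}$$

for every edge $uv$ and every label $b$ of $v$. To put these equations in the allowed forms, introduce variables for partial sums and a zero variable $o$ with $o+o=o$.

A labeling that satisfies all edges gives a solution in $\{0,1\}$. Conversely, take a solution in nonnegative multiples of $1/Q$. Give each left vertex $u$ a label $a$ with $z_{u,a}\ge1/Q$, and give each right vertex $v$ the label $b$ with probability $z_{v,b}$. Every edge is satisfied with probability at least $1/Q$. So some labeling satisfies at least a $1/Q$ fraction of the edges. ∎

We can now prove the main theorem.

**Theorem 5.3.** *Fix positive integers $k$ and $g$, and consider $r$-approval in $k$-axes elections with $r$ in the input.*

1. *$g$-Gap-CCAV is polynomial-time solvable if $g\ge k/2$, and NP-hard otherwise.*
2. *$g$-Gap-CCDV is polynomial-time solvable if $g\ge k$, and NP-hard otherwise.*

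*The hardness results hold even if the axes are given.*

*Proof.* For the algorithms, apply Theorem 3.1 and accept if and only if $g^*\ge g$.

The only hardness claim with $k<3$ concerns CCDV with $k=2$ and $g=1$. Yang [2020, Theorem 3.5] proves this problem NP-hard for every $r\ge3$, by a reduction that also constructs the two axes.

Assume now that $k\ge3$. Put $E=g-1$. Take $h=2$ for CCAV and $h=k+1$ for CCDV. In both cases $E+1<k(h-1)/h$; for CCDV this follows from $k-1<k^2/(k+1)$. Let $Q$ be as in Lemma 5.1, let $\delta=1/(2(h+k)Q)$, and fix an integer $D>2EQ$ that is large enough for that lemma. All these numbers are constants, and

$$k\delta+E/D<1/Q,\qquad h\delta<1/Q.\tag{3}$$

From a system of equations as in Lemma 5.2, we build a regular cell system. Each cell has a *name* $(z,s)$, where $z$ is a variable and $s$ is an integer with $|s|\le D$. Its intended value is $sz$.

**Groups.** Every block has its own copy of the following groups.

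- For each variable $z$ and each tuple $(s_1,\dots,s_h)$ with sum zero, there is a group with names $(z,s_1),\dots,(z,s_h)$ and target $0$.
- For each equation $z=1$ and each $s\in\{-D,D\}$, there is a group with names $(z,s),(z,0),\dots,(z,0)$ and target $s$.

**Constraints.** A choice of one cell from each block is a constraint, with demand $0$, if its names in block order have one of the following forms.

- $(z,s_1),\dots,(z,s_k)$, where $s_1+\dots+s_k\ge0$.
- $(z,s),(z',s),(z'',-s),(z,0),\dots,(z,0)$, where $z+z'=z''$ is an equation and $s\in\{-D,D\}$.

There are at most $(hM)^k$ constraints, which is polynomial, and we take $W$ to be their number. We now apply Lemma 4.2.

$(\Rightarrow)$ If the equations have a solution in $\{0,1\}$, the intended values form an exact solution. Hence $\mathrm{opt}\ge g$.

$(\Leftarrow)$ If $\mathrm{opt}\ge1$, there is an $E$-relaxed solution. Subtract $e_i/h$ from the value of every cell in block $i$. Each group now sums to at most its target. The constraint sums are unchanged, because the system is regular and $\sum e_i=0$. The values in each block lie in one coset of $\mathbb Z$.

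Let $f_i^z(s)$ be the smallest value of a cell named $(z,s)$ in block $i$. For each $z$, the groups of the first kind give condition (a) of Lemma 5.1. The constraints of the first kind, applied to minimizing cells, give condition (b). So there is $w_z\in\frac1Q\mathbb Z$ with $|f_i^z(s)-w_zs|\le\delta D$ for all $i$ and $s$. This has three consequences.

- The constraints named $(z,D),(z,0),\dots,(z,0)$ give $w_z\ge-(k\delta+E/D)$.
- For an equation $z+z'=z''$, the constraints of the second kind give $|w_z+w_{z'}-w_{z''}|\le k\delta+E/D$.
- For an equation $z=1$, the groups of the second kind give $|w_z-1|\le h\delta$.

The left-hand sides are multiples of $1/Q$. By (3), the numbers $w_z$ are therefore nonnegative and satisfy all equations exactly. Hence a negative instance of Lemma 5.2 yields $\mathrm{opt}\le0$. ∎

**Corollary 5.4.** *With $r$ in the input, CCAV for $r$-approval in $k$-axes elections is NP-hard for every $k\ge3$.*

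Theorem 3.1 locates $\mathrm{opt}$ among $\lceil k/2\rceil$ or $k$ consecutive integers. Locating it among $g$ consecutive integers solves the $g$-gap problem. So by Theorem 5.3, both bounds are optimal unless P = NP.

## 6. Running Time of CCAV

We now determine how the running time of CCAV must depend on $k$ and $r$.

**Theorem 6.1.** *CCAV for $r$-approval in $k$-axes elections can be solved in $O^*(2^{O(kr)})$ time, even if the axes are not given.*

*Proof.* The eligible votes have $t\le kr$ distinct approved sets, and we may assume $t\ge1$. Measure the distance between two sets by the size of their symmetric difference. Listing the sets axis by axis, from left to right, gives a path of length at most $4kr$: each axis contributes at most $2r$, and so does each change of axis.

Without knowing the axes, we can compute a minimum spanning tree and traverse it in preorder. By the triangle inequality, this gives an order $A_1,\dots,A_t$ with $\sum_j|A_j\triangle A_{j+1}|\le8kr$.

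Let $n_j$ be the number of eligible votes with approved set $A_j$. Let the variable $y_j$ count the added votes with approved sets among $A_1,\dots,A_j$. We seek integers with $y_0=0$, $y_t=\ell$, and $0\le y_j-y_{j-1}\le n_j$, such that every $c\ne p$ with initial lead $\lambda(c)$ satisfies

$$\sum_{j=1}^{t-1}\bigl(\mathbf 1_{c\in A_j}-\mathbf 1_{c\in A_{j+1}}\bigr)y_j+\mathbf 1_{c\in A_t}\,\ell\ \le\ \lambda(c)+\ell-1 .$$

This is a system $By\le b$ in which $B$ has $Z=O(kr)$ nonzero entries, each equal to $\pm1$. Rounding coordinatewise, define

$$S_i=\bigl\{\lfloor(b-By)/2^i\rfloor : y\in\{0,\dots,2^i-1\}^{t+1}\bigr\}.$$

Then $S_0=\{b\}$ and $S_{i+1}=\{\lfloor(s-Bu)/2\rfloor : s\in S_i,\ u\in\{0,1\}^{t+1}\}$. A row with $a$ nonzero entries takes at most $a+1\le2^a$ values in $S_i$, so $|S_i|\le2^Z$.

We compute these sets up to the first $i$ with $2^i>\ell$. The instance is positive if and only if that set contains a nonnegative vector. ∎

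CCAV is polynomial-time solvable for $k\le2$ by Corollary 3.2, and for $r\le3$ by [Lin 2011]. The next reduction applies to all other values of $k$ and $r$.

**Theorem 6.2.** *Given a 3-CNF formula with $n$ clauses and integers $k\ge3$ and $r\ge4$ with $kr\ge180n$, one can construct, in time polynomial in $kr$, an equivalent CCAV instance for $r$-approval with $k$ given axes. Consequently, under ETH, CCAV has no algorithm with running time*

- *$O^*(2^{o(r)})$ for any fixed $k\ge3$;*
- *$O^*(2^{o(k)})$ for any fixed $r\ge4$;*
- *$O^*(2^{o(k^2)})$ for $r=k$.*

*Proof.* By repeating literals, we may assume that every clause has exactly three literal occurrences.

**Case 1: $r\ge14$.** We build a cell system with $h=2$, and denote the cells of a group $G$ by $G^+$ and $G^-$.

**Groups.** For each literal occurrence, create a group of target $1$, and color it by the position ($1$, $2$, or $3$) of the occurrence in its clause. Arrange the groups of each variable in a cycle. After each of them, insert another group of target $1$ whose color differs from those of its neighbors. There are now $6n$ groups.

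Reserve $\lfloor k/3\rfloor\ge k/5$ blocks for each color, and spread the groups of that color evenly over them. Pad all $k$ blocks to $M=\lceil30n/k\rceil+1$ groups with groups of target $0$. Every block receives at least one padding group.

**Constraints.** We require that

- every cell has value at least $0$;
- $F(G^+)+F(H^-)\ge1$ whenever $H$ follows $G$ on a cycle;
- the three cells of each clause sum to at least $1$, where a positive occurrence uses $G^+$ and a negative one uses $G^-$.

The coloring ensures that the cells of each constraint lie in distinct blocks. We can take $W=3$ and $D=1$. Since $MW+1\le90n/k+7\le r$, Lemma 4.2 applies with $g=1$.

$(\Rightarrow)$ Given a satisfying assignment, let $F(G^+)$ be the truth value of the variable of $G$, and let $F(G^-)=1-F(G^+)$. With zeros on the padding groups, this is an exact solution.

$(\Leftarrow)$ In a $0$-relaxed solution, the padding groups force $e_i\ge0$, so all $e_i$ are zero. Thus $F(G^+)\ge1-F(H^-)\ge F(H^+)$ whenever $H$ follows $G$. So $F(G^+)\in\{0,1\}$ is constant around each cycle and defines a truth assignment. Every clause has a cell of value $1$, and the corresponding literal is true.

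**Case 2: $4\le r\le13$.** Here $k\ge9n$. We use the standard reduction to Independent Set in graphs of maximum degree three.

A variable with $t$ occurrences gets a cycle of $2t$ vertices, alternately marked true and false (a single edge if $t=1$). A clause gets a triangle with one vertex per occurrence. Each triangle vertex is joined to its own vertex of the variable's cycle, whose mark falsifies the literal. The graph has $9n$ vertices. It has an independent set of size $\ell=4n$ if and only if the formula is satisfiable.

Create $p$ and one candidate per edge. For each vertex, create an unregistered vote that approves $p$, the incident edges, and enough dummies to reach $r$ candidates. Give each such vote its own axis. By Lemma 4.1, make the initial lead $2-\ell$ over every edge and at least $1$ over every dummy. Adding $\ell$ votes makes $p$ the unique winner if and only if no edge is approved twice by them, that is, if and only if the chosen vertices are independent.

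The three ETH bounds follow by choosing the free parameters so that $kr=\Theta(n)$. ∎

## 7. Conclusion

For $r$-approval with $r$ in the input, the number $k$ of axes determines exactly how accurately the best achievable lead can be computed in polynomial time, assuming P ≠ NP. Each axis costs half a point when votes are added and one point when they are deleted. This explains why exact CCDV becomes hard at two axes and exact CCAV at three. We have also improved Yang's FPT algorithm to $O^*(2^{O(kr)})$ time and given matching lower bounds under ETH.

Two questions remain. First, $r$ grows with the input in our gap reductions. For CCAV this is unavoidable unless P = NP, but we do not know the threshold for CCDV with constant $r$. Second, Theorem 3.1 estimates $\mathrm{opt}$ without the axes, while the rounding in its proof uses them. Can votes attaining the guaranteed lead be found in polynomial time for $k\ge3$ when the axes are unknown?

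## Appendix

*Proof of Lemma 5.1.* Put

$$H=hE,\quad q_0=2H+2,\quad \eta=\frac1{4h},\quad B=hk,\quad N=56hkH,\quad R_0=q_0\lceil2/\delta\rceil .$$

Assume that $D\ge\max\{B^{N+1}R_0,\ 14H/\delta\}$. All arguments of the functions below are integers in $[-D,D]$.

**Step 1: The functions are close to a common linear function.** Applying (a) and (b) to zero tuples gives $-E\le f_i(0)\le0$.

Let $T(s_1,\dots,s_k)=\sum_i f_i(s_i)$. By (a), $f_i(s_i)\le-f_i(-s_i)-(h-2)f_i(0)$. Summing over $i$ and using (b), we find that on tuples with sum zero,

$$-E\le T\le(h-1)E .$$

Any two such values of $T$ therefore differ by at most $H$.

Suppose that $s+d$ and $s-d$ lie in $[-D,D]$. Omitting trailing zero arguments, we have

$$f_1(s+d)+f_1(s-d)-2f_1(s)=T(s+d,-s,-d)+T(s-d,d-s,0)-T(s,-s,0)-T(s,d-s,-d).$$

This expression has absolute value at most $2H$.

Let $vs+v_0$ be the affine function that agrees with $f_1$ at $\pm D$. Let $s$ maximize $|f_1(s)-vs-v_0|$, with maximum $\Delta$, and take $d=D-|s|$. One of $s\pm d$ is an endpoint, so $2\Delta\le2H+\Delta$. Thus $\Delta\le2H$ and $|v_0|\le2H+E\le3H$. It follows that $|f_1(s)-vs|\le5H$ for all $s$.

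For $i>1$, comparing two values of $T$ gives $|f_1(-s)+f_i(s)-f_1(0)-f_i(0)|\le H$. Since $2E\le H$, the errors $\varepsilon_i(s)=f_i(s)-vs$ satisfy

$$|\varepsilon_i(s)|\le7H\quad\text{for all } i \text{ and } s.\tag{4}$$

The functions $\varepsilon_i$ also satisfy (a) and (b).

**Step 2: One error function varies by less than one.** Let $\mu_i^-(R)$ and $\mu_i^+(R)$ be the minimum and maximum of $\varepsilon_i$ on $[-R,R]$. Put $\omega_i(R)=\mu_i^+(R)-\mu_i^-(R)$ and $\Omega(R)=\sum_i\omega_i(R)$.

The function $\Omega$ is nondecreasing, and (4) gives $0\le\Omega\le14kH=N\eta$. Hence some $R\in\{R_0,BR_0,\dots,B^NR_0\}$ satisfies $\Omega(BR)-\Omega(R)\le\eta$. Passing from $R$ to $BR$ then lowers the sum of the minima by at most $\eta$, and raises each maximum by at most $\eta$. From now on, an omitted argument means this $R$.

Apply (a) to $h-1$ copies of a maximizer of $\varepsilon_i$ on $[-R,R]$. The last argument lies in $[-BR,BR]$, so $(h-1)\mu_i^++\mu_i^-(BR)\le0$. Summing over $i$ gives

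$$h\sum_i\mu_i^-+(h-1)\Omega\le\eta.\tag{5}$$

Let $j$ minimize $\omega_j$. Apply (b) to minimizers of the $\varepsilon_i$ on $[-R,R]$ for $i\ne j$. The $j$th argument again lies in $[-BR,BR]$, so

$$\sum_i\mu_i^-+\omega_j+\eta\ge-E.\tag{6}$$

From (5), (6), and $\Omega\ge k\omega_j$, we obtain

$$\Bigl(\frac{k(h-1)}h-1\Bigr)\omega_j\le E+2\eta=E+\frac1{2h}.$$

The coefficient on the left is a multiple of $1/h$ and, by hypothesis, exceeds $E$. It is therefore at least $E+1/h$, and

$$\omega_j\le\frac{2H+1}{2H+2}=1-\frac1{q_0}.$$

**Step 3: The slope is almost rational.** The values of $f_j$ are all congruent modulo $1$. By Step 2, the points $vs \bmod 1$ with $|s|\le R_0$ therefore avoid an open arc of length $1/q_0$ in $\mathbb R/\mathbb Z$.

By the pigeonhole principle, there are $q\in[q_0]$ and $a\in\mathbb Z$ such that $\gamma=qv-a$ satisfies $|\gamma|<1/q_0$. The points $t\gamma\equiv v\cdot tq \pmod 1$, for $t=0,\dots,\lceil2/\delta\rceil$, all avoid the arc. They advance in steps shorter than the arc, so they cannot jump over it and cannot complete a full turn. Hence $\lceil2/\delta\rceil\,|\gamma|<1$.

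Put $w=a/q$. Then $w\in\frac1Q\mathbb Z$ because $Q=q_0!$, and $|v-w|\le|\gamma|<\delta/2$. Together with (4), this gives $|f_i(s)-ws|\le7H+\delta D/2\le\delta D$. ∎
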